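\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}

\title{Optimal E-Values for Regression Models: Which Cases Are Simple?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear regression with i.i.d.\ Gaussian errors of unknown variance, the growth-optimal e-variable against any fixed alternative is known to be `simple': it is a likelihood ratio against one element of the null. We ask which other regression models have this property. For Gaussian regression with independent response vectors, an arbitrary linear hypothesis on the mean that leaves a residual degree of freedom, and an arbitrary closed, smooth, scale-invariant covariance model, we give a complete answer. Simple e-variables exist for all alternatives if and only if the covariance model comes from a Jordan algebra and the likelihood equations of the null never have more than one solution. If they exist near one null distribution, they exist everywhere. For unrestricted covariance, the admissible mean hypotheses are exactly the nested ones. We obtain optimal e-variables for MANOVA, orthogonal mixed models and growth curve models, although the last are curved exponential families. In the Behrens--Fisher problem no alternative has a simple e-variable. Finally, among generalized linear models with canonical link, only Gaussian responses have the property for an unbalanced design, and only Gaussian and Poisson responses have it for all matched-pair designs.
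\end{abstract}

\section{Introduction}

The reverse information projection of \citet{LiB00} has become a basic tool in testing with e-values, since it is the denominator of the growth-optimal e-variable \citep{GHK24}. Usually it is a mixture of null distributions that can only be approximated numerically. \citet{GLHBJ24} found a covariance condition under which, for an exponential family null, it is a single member of the null. Their principal example, first obtained by \citet{DeJong21}, is the Gaussian linear model with unknown variance. There the denominator fits as much of the alternative mean as the null allows, and absorbs the rest by inflating its variance.

In this paper we ask what it is about the linear model that makes this work. Does it still work if the errors are correlated, if the response is a vector, or if the response is not Gaussian? The covariance condition cannot settle this, because most of the resulting Gaussian nulls are curved exponential families. Curved families and generalized linear models are both named by \citet{GLHBJ24} as directions for further research. As far as we know, the problem of classifying the admissible mean and covariance structures has not been posed before.

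We first recall the notions we need (Section~\ref{sec:evars}), then describe the results and earlier work (Section~\ref{sec:overview}), and then fix the setting (Sections~\ref{sec:setting} and~\ref{sec:jordan}).

\subsection{E-variables}\label{sec:evars}

Let $\cP$ be a null hypothesis and $Q$ an alternative. All distributions in a given problem will be mutually absolutely continuous, and densities are written in lower case. An \emph{e-variable} is a nonnegative statistic whose mean is at most one under each element of $\cP$. We say that $Q$ \emph{has a simple e-variable} if $q/p$ is an e-variable for some $P\in\cP$. In that case $q/p$ maximizes the expected logarithm under $Q$ among all e-variables \citep{GHK24}. For independent repetitions of the experiment, its running product is optimal at every stopping time \citep{KG22}. Composite alternatives can be handled by averaging such e-variables.

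The denominator of a simple e-variable must minimize the Kullback--Leibler divergence $D(Q\|\cdot)$ over $\cP$. Indeed, for $P'\in\cP$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
D(Q\|P)-D(Q\|P')=\E_Q[\log(p'/p)]\le\log\E_Q[p'/p]=\log\E_{P'}[q/p]\le0.
\end{equation}
The question is thus whether the ratio against the closest null distribution is valid for the whole null.

\subsection{Main Result and Overview}\label{sec:overview}

Consider testing whether the mean of a Gaussian vector lies in a subspace $V$, while its covariance matrix ranges over a model $\cS$. Theorem~\ref{thm:main} shows that there are exactly two obstructions to simple e-variables.

The first concerns $\cS$ alone. In suitable coordinates, $\cS$ must consist of the positive definite elements of a linear space of matrices that is closed under squaring, that is, of a Jordan algebra. This excludes autoregressive errors, most graphical models and unbalanced random effects. The second concerns the position of $V$ relative to $\cS$, and it coincides with a familiar pathology: the null likelihood can have several stationary points. The link is an identity, \eqref{eq:key} below, which writes the null expectation of the candidate e-variable as a likelihood ratio at an artificial observation. We also express the second obstruction as a polynomial inequality, and in Theorem~\ref{thm:nested} we find all its solutions for the real Jordan models. Theorem~\ref{thm:glm} treats non-Gaussian responses.

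The closest earlier results are the following. Simple e-variables were known for Gaussian means with known covariance \citep{Spector23}, for scalar covariance $\sigma^2I$ \citep{DeJong21,GLHBJ24}, and for Gaussian, Poisson and Bernoulli $k$-sample tests \citep{Hao24}. \citet{Liang23} treats one curved null for stratified binary data. \citet{HG24} go beyond the simple case, but for regular exponential family nulls. A different kind of e-variable for linear models is based on group invariance \citep{Perez24,Lindon24}; its optimality is of worst-case type. For generalized linear models, recent work uses generic constructions such as universal inference \citep{RR26}.

The structures in our answer are classical. Jordan algebras entered statistics through completeness \citep{Seely71} and through hypotheses that are linear in both the covariance and its inverse \citep{Jensen88}. Nested mean spaces are the totally ordered models of \citet{AMP93}, which have explicit maximum likelihood estimators. Multimodal likelihoods were found in the Behrens--Fisher problem by \citet{SG87} and in seemingly unrelated regressions by \citet{DR04}. Our contribution is that these structures characterize the existence of simple e-variables.

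Section~\ref{sec:local} gives local necessary conditions and Section~\ref{sec:main} states the classification. Section~\ref{sec:examples} contains examples, Section~\ref{sec:proofs} the remaining proofs, and Section~\ref{sec:conclusion} some open questions.

\subsection{Formal Setting}\label{sec:setting}

A \emph{model} $(V,\cS)$ for data $Y\in\R^n$ consists of a linear subspace $V\subseteq\R^n$ and a set $\cS$ of positive definite matrices. The overall variance is always free: $cS\in\cS$ whenever $S\in\cS$ and $c>0$. The null is
\[
\cP=\{N(v,S):v\in V,\ S\in\cS\},
\]
and the \emph{alternatives} are the distributions $N(m,S)$ with $m\in\R^n$ and $S\in\cS$. Allowing every $m$ amounts to allowing every choice of tested covariates. Neighborhoods of a distribution refer to its parameters $(m,S)$. The linear model of \citet{GLHBJ24} is the case $\cS=\{\sigma^2I:\sigma>0\}$.

We identify $\R^r\otimes\R^p$ with the $r\times p$ matrices, so that $I_r\otimes A$ acts as $Y\mapsto YA$ for symmetric $A$. The model \emph{has a spare replicate} if
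\[
\R^n=\R^r\otimes\R^p,\qquad \cS=\{I_r\otimes S:S\in\cS_0\},\qquad V\perp z\otimes\R^p\ \text{ for some unit vector } z\in\R^r.
\]
This is the usual situation with $r$ independent response vectors and fewer than $r$ regressors in the null. It also holds whenever $V=\{0\}$, by taking $r=1$.

Matrices carry the trace inner product, with norm $\|\cdot\|$. We write $A\succeq0$ if $A$ is positive semidefinite, and $P_V$ for the orthogonal projection onto $V$.

\subsection{Jordan Models and the Candidate Denominator}\label{sec:jordan}

We call $\cS$ a \emph{Jordan model} if, after an invertible linear transformation of $Y$, it is the set of positive definite elements of a linear space $L$ of symmetric matrices that contains $I$ and is closed under squaring. For Jordan models we always use such coordinates. Let $\Pi$ be the orthogonal projection from the symmetric matrices onto $L$, and put
\[
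[y]:=\Pi(yy^T),\qquad\text{so that}\qquad \tr(A[y])=y^TAy\quad\text{for all } A\in L.
\]
For $L=\R I$ we have $[y]=(|y|^2/n)I$. For $L=I_r\otimes\mathrm{Sym}_p$, where $\mathrm{Sym}_p$ denotes the symmetric $p\times p$ matrices, we have $[Y]=I_r\otimes(Y^TY/r)$. We use three standard facts.
\begin{enumerate}
\item[(J1)] \emph{$L$ contains all functions of its elements, and $TAT\in L$ for $T,A\in L$.} By polarization $L$ is closed under $T\circ A=(TA+AT)/2$, hence under powers, and $TAT=2T\circ(T\circ A)-T^2\circ A$.
\item[(J2)] \emph{$[Ty]=T[y]T$ for $T\in L$.} The map $X\mapsto TXT$ is self-adjoint and preserves $L$, so it commutes with $\Pi$.
\item[(J3)] \emph{$[y]\succeq0$, and $y$ lies in the range of $[y]$.} If $K\in L$ is the spectral projection of $[y]$ for the nonpositive eigenvalues, then $|Ky|^2=\tr(K[y])\le0$.
\end{enumerate}
We write $J_y\in L$ for the projection onto the range of $[y]$, so that $J_yy=y$.

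Let $Q=N(m,S)$ be an alternative. For $v\in V$ and $\Sigma\in\cS$ we have $\Sigma^{-1}\in L$, and therefore
\begin{equation}\label{eq:kl}
2D(Q\|N(v,\Sigma))=\tr\big(\Sigma^{-1}(S+[m-v])\big)+\log\det\Sigma-\log\det S-n.
\end{equation}
For fixed $v$ this is strictly convex in $\Sigma^{-1}$ and minimal at $\Sigma=S+[m-v]$. The minimum equals $\Phi_Q(v)-\log\det S$, where
\begin{equation}\label{eq:phi}
\Phi_Q(v):=\log\det(S+[m-v])\ \ge\ \log\det S+\log\big(1+(m-v)^TS^{-1}(m-v)\big).
\end{equation}
The inequality follows from $\det(I+X)\ge1+\tr X$ for $X\succeq0$, and it shows that $\Phi_Q$ has compact sublevel sets. Differentiating, we see that $v_*\in V$ is a stationary point of $\Phi_Q$ if and only if
\begin{equation}\label{eq:stat}
u:=\Sigma_*^{-1}(m-v_*)\perp V,\qquad\text{where }\Sigma_*:=S+[m-v_*].
\end{equation}
Each stationary point gives a \emph{candidate denominator} $P_*=N(v_*,\Sigma_*)$. By \eqref{eq:jensen}, the denominator of a simple e-variable must be one of these.

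The function $\Phi_Q$ is also a profile likelihood. Suppose that $k>n$ independent copies of $Y$ have sample mean $m$ and nonsingular sample covariance $C$ (with divisor $k$). Then $-2/k$ times their null log-likelihood is \eqref{eq:kl} with $S=\Pi(C)$, up to a constant. Every $(m,S)$ arises in this way. So the stationary points of $\Phi_Q$ correspond to the solutions of the likelihood equations.

\section{Local Conditions for Simple E-Variables}\label{sec:local}

Let $\cS$ be a Jordan model and $P_*$ a candidate denominator for $Q$. The map $y\mapsto\Sigma_*^{-1/2}(y-v_*)$ preserves $\cS$ and replaces $V$ by $\Sigma_*^{-1/2}V$. By (J2) and \eqref{eq:stat}, it brings the problem into the \emph{normal form}
\begin{equation}\label{eq:normal}
P_*=N(0,I),\qquad Q=N(u,I-B),\qquad B=[u],\qquad u\perp V.
\end{equation}
By (J3) there is a unique $\tilde u$ in the range of $B$ with $B^{1/2}\tilde u=u$.

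Now let $Y$ and $Z$ be jointly Gaussian, each with law $N(0,I)$, and with cross-covariance $B^{1/2}$. The law of $Y$ given $Z=\tilde u$ is $Q$. By Bayes' rule, $q(y)/p_*(y)=\kappa(\tilde u\mid y)/p_*(\tilde u)$, where $\kappa(\cdot\mid y)$ is the density of $N(B^{1/2}y,I-B)$. (This is the symmetry of the Mehler kernel.) Averaging $\kappa(\cdot\mid y)$ over $y\sim N(v,I+A)$ gives the density of $N(B^{1/2}v,G)$, with $G:=I+B^{1/2}AB^{1/2}$. Hence, for every null distribution $N(v,I+A)$,
\begin{equation}\label{eq:key}
2\log\E_{N(v,I+A)}\Big[\frac q{p_*}\Big]
=|\tilde u|^2-\log\det G-(\tilde u-B^{1/2}v)^TG^{-1}(\tilde u-B^{1/2}v).
\end{equation}
The right-hand side is twice the log-likelihood ratio of $N(B^{1/2}v,G)$ against $N(0,I)$ at the artificial observation $\tilde u$.

Expand \eqref{eq:key} around $(v,A)=(0,0)$. The linear term is $u^TAu-\tr(AB)+2u^Tv=0$. The quadratic term is $\frac12\tr(ABAB)-(Au+v)^TB(Au+v)$. It is nonpositive exactly when
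\begin{equation}\label{eq:star}
2\,(Au+v)^T[u]\,(Au+v)\ \ge\ \tr\big(A[u]A[u]\big)\qquad\text{for all }A\in L,\ v\in V.
\end{equation}
For $T\in\cS$, both sides are unchanged under $(u,v,A)\mapsto(Tu,T^{-1}v,T^{-1}AT^{-1})$. Taking $T=\Sigma_*^{1/2}$, we can return to the original coordinates, and we have proved the following.

\begin{proposition}\label{prop:local}
Let $\cS$ be a Jordan model, $P_*$ a candidate denominator for $Q$, and $u$ as in \eqref{eq:stat}. The function $P\mapsto\E_P[q/p_*]$ on $\cP$ equals one and is stationary at $P_*$. Its Hessian there is negative semidefinite if and only if $u$ satisfies \eqref{eq:star}. In particular, \eqref{eq:star} is necessary for $q/p_*$ to be an e-variable.
\end{proposition}

Since $\tr(A[u]A[u])=\|[u]^{1/2}A[u]^{1/2}\|^2$, the choice $v=-Au$ shows that \eqref{eq:star} has the consequence
\begin{equation}\label{eq:dagger}
A\in L,\quad Au\in V\qquad\Longrightarrow\qquad J_uAJ_u=0.
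\end{equation}

So far we have assumed a Jordan model. The next result, proved in Section~\ref{sec:proofcov}, shows that there is no other choice.

\begin{proposition}\label{prop:cov}
Suppose that $(V,\cS)$ has a spare replicate, and that $\cS$ is a smooth submanifold near one of its points $S_0$. If every alternative in a neighborhood of a null distribution $N(v_0,S_0)$ has a simple e-variable, then $\cS$ is contained in a Jordan model and contains a neighborhood of $S_0$ in that model.
\end{proposition}

\section{Classification of the Simple Cases (Main Result)}\label{sec:main}

The two necessary conditions of Section~\ref{sec:local} are together sufficient.

\begin{theorem}\label{thm:main}
Let $(V,\cS)$ be a model. Assume either that $\cS$ is a Jordan model, or that $\cS$ is a closed smooth submanifold of the positive definite matrices and the model has a spare replicate. Then the following are equivalent.
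\begin{enumerate}
\item Every alternative has a simple e-variable.
\item Every alternative in some neighborhood of some null distribution has a simple e-variable.
\item $\cS$ is a Jordan model, and every $u\perp V$ satisfies \eqref{eq:star}.
\item $\cS$ is a Jordan model, and $\Phi_Q$ has exactly one stationary point for every alternative $Q$.
\end{enumerate}
In that case the growth-optimal e-variable against $Q=N(m,S)$ is $q/p_*$, where $P_*=N(v_*,\Sigma_*)$ is the unique candidate denominator. Its expected logarithm under $Q$ is $\frac12\log(\det\Sigma_*/\det S)$.
\end{theorem}

The implication from 3 to 1 passes from a second-order condition to global validity. It is the counterpart, for these curved nulls, of Theorem~1 of \citet{GLHBJ24}. The proof is different: convex duality is not available here, and we go through uniqueness of the solution of the likelihood equations instead. Both halves of statement 4 are needed. Centered graphical models always have a unimodal likelihood but are usually not Jordan models, while the Behrens--Fisher model is a Jordan model whose likelihood can be multimodal.

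\subsection{Explicit Solutions}

Suppose that $AV\subseteq V$ for all $A\in L$. Then $v^T[u]Au=0$ for $v\in V$ and $u\perp V$. Also $u^TA[u]Au=\tr(A[u]A[u])$, because $A[u]A\in L$. So \eqref{eq:star} holds, and $v_*=P_Vm$ solves \eqref{eq:stat}.

\begin{corollary}\label{cor:invariant}
If $\cS$ is a Jordan model and $V$ is invariant under $L$, then every alternative $N(m,S)$ has a simple e-variable, with denominator $N(P_Vm,\ S+[m-P_Vm])$.
\end{corollary}

This argument does not use the factor $2$ in \eqref{eq:star}, and the slack admits further solutions. Call a Jordan model \emph{real} if
\[
\R^n=\bigoplus_b\R^{r_b}\otimes\R^{p_b},\qquad L=\bigoplus_bI_{r_b}\otimes\mathrm{Sym}_{p_b}.
\]
Thus the data split into independent blocks, each consisting of independent vectors with a common, unrestricted covariance matrix. Call a subspace of $\R^r\otimes\R^p$ \emph{nested} if it equals $\sum_jV_j\otimes e_j$ for some basis $e_1,\dots,e_p$ of $\R^p$ and some subspaces $V_1\subseteq\dots\subseteq V_p$ of $\R^r$.

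\begin{theorem}\label{thm:nested}
For a real Jordan model, the statements of Theorem~\ref{thm:main} hold if and only if $V$ is a direct sum of nested subspaces, one in each block.
\end{theorem}

Together with statement 4, this also says that the totally ordered models are the only linear hypotheses, under unrestricted covariance, whose likelihood equations are uniquely solvable for all samples as in Section~\ref{sec:jordan}.

\subsection{Non-Gaussian Responses}

Let a scalar response follow a regular, minimal exponential family with densities
\[
\exp\big(\theta y+\lambda^Tw(y)-\psi(\theta,\lambda)\big).
\]
The nuisance parameter $\lambda$ may be absent, as for Bernoulli and Poisson responses. It may also describe an unknown dispersion, as for normal and gamma responses. Let $Y_1,\dots,Y_n$ be independent, with common $\lambda$ and with
\[
\theta_i=\gamma_0+x_i^T\gamma+\delta z_i,
\]
where the matrix with rows $(1,x_i^T)$ has full column rank. The null is $\delta=0$.

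Call the design \emph{balanced} if the average of $z_i$ over $\{i:x_i=x\}$ is an affine function of $x$ on the design points. If the $x_i$ are distinct, every $z$ outside the column space of the null gives an unbalanced design. In a \emph{matched-pair design}, the observations come in pairs that share their covariate vector and have $z=1$ and $z=-1$. Such designs are balanced.

\begin{theorem}\label{thm:glm}
\begin{enumerate}
\item Fix an unbalanced design. If every alternative in a neighborhood of one null distribution has a simple e-variable, then the response family is normal, with known or unknown variance.
\item Suppose that $\lambda$ is absent. Every alternative has a simple e-variable in every matched-pair design if and only if the response family is normal or Poisson, up to an affine transformation of the response.
\end{enumerate}
\end{theorem}

In particular, the known result for Bernoulli $k$-sample tests does not survive adjustment for general covariates in logistic regression, even under perfect matching.

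\section{Examples}\label{sec:examples}

\subsection{MANOVA and Orthogonal Mixed Models}

Let the rows of the $r\times p$ matrix $Y$ be independent with unknown covariance, and let the null mean be $X\Gamma$ for a design matrix $X$. For an alternative with mean $M$ and row covariance $S$, let $\Delta$ be the residual of the least squares regression of $M$ on $X$. By Corollary~\ref{cor:invariant}, the optimal denominator has mean $M-\Delta$ and row covariance $S+\Delta^T\Delta/r$. The growth rate is
\[
\frac r2\log\det\big(I+S^{-1}\Delta^T\Delta/r\big).
\]
The case $p=1$ is the result of \citet{DeJong21} and \citet{GLHBJ24}.

Next let $\cS=\{\sum_b\sigma_b^2K_b:\sigma_b>0\}$, where the $K_b$ are orthogonal projections that sum to $I$. This covers balanced random-effects and split-plot models with free stratum variances. It is a real Jordan model with all $p_b=1$. By Theorem~\ref{thm:nested}, all alternatives have simple e-variables exactly when $K_bV\subseteq V$ for every $b$. The denominator then adds $|K_b(m-P_Vm)|^2/\tr K_b$ to $\sigma_b^2$.

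\subsection{Growth Curves and Seemingly Unrelated Regressions}

In the growth curve model of \citet{PR64}, the row covariance is unrestricted and the null mean is $X\Gamma Z$ for given matrices $X$ and $Z$. In general this null is curved and $V$ is not invariant under $L$. However, $V$ is nested, with each $V_j$ equal to $\{0\}$ or to the column space of $X$. So every alternative has a simple e-variable.

In seemingly unrelated regressions, response $j$ has its own regression space $V_j$. All alternatives have simple e-variables if and only if the $V_j$ are totally ordered by inclusion. Necessity is Step 3 in Section~\ref{sec:proofnested}.

\subsection{The Behrens--Fisher Problem}

Take two normal samples with separate unknown variances, and let the null state that their means agree. Then $V$ is spanned by $\mathbf 1=(1,\dots,1)^T$. Consider any alternative with two different group means, and any candidate denominator. The vector $u$ in \eqref{eq:stat} is nonzero, constant within groups and orthogonal to $\mathbf 1$. So none of its entries vanishes, and $J_u=I$. The matrix $A=\mathrm{diag}(1/u_i)$ lies in $L$ and satisfies $Au=\mathbf 1\in V$, which violates \eqref{eq:dagger}. Hence \emph{no} such alternative has a simple e-variable, whatever the sample sizes, variances and effect size.

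\subsection{Covariance Models That Fail}

Assume a spare replicate. By Proposition~\ref{prop:cov}, each of the following models has alternatives without a simple e-variable arbitrarily close to every null distribution.
\begin{itemize}
\item Stationary AR(1) errors of length $p\ge3$. The model has dimension two, but its linear span has dimension $p$.
\item A Gaussian graphical model whose graph is not a disjoint union of cliques. Its tangent space at $I$ is not closed under squaring.
\item One-way random effects with unequal group sizes, $\sigma^2I+\tau^2ZZ^T$ with $\sigma,\tau>0$. This model is linear. But a pencil spanned by $I$ and $ZZ^T$ is a Jordan model only if $ZZ^T$ has at most two distinct eigenvalues, and here the eigenvalues are zero and the group sizes.
\end{itemize}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:cov}}\label{sec:proofcov}

The terms of second order in the alternative mean will force $\cS$ to be linear. The terms of fourth order will then force closure under squaring.

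\paragraph{Step 0: reduction to $V=\{0\}$.}
By translation, take $v_0=0$. Consider alternatives $Q=N(\sqrt r\,z\otimes m,\ I_r\otimes S)$. Since $V\perp z\otimes\R^p$,
\[
D\big(Q\,\|\,N(v,I_r\otimes\Sigma)\big)=rD\big(N(m,S)\,\|\,N(0,\Sigma)\big)+\tfrac12v^T(I_r\otimes\Sigma^{-1})v.
\]
By \eqref{eq:jensen}, the denominator of a simple e-variable therefore has mean zero. Rotate $\R^r$ so that $\sqrt r\,z=\mathbf 1$. Then $Q$ and all centered null distributions are $r$-fold products. The expectation of the e-variable under a centered null is thus the $r$-th power of the corresponding expectation for one row. So $(\{0\},\cS_0)$ satisfies the hypothesis, and we may assume $V=\{0\}$. After a linear transformation we may also assume $S_0=I$.

Let $L$ be the tangent space of $\cS$ at $I$, and $\Pi$ the orthogonal projection onto it. Scale invariance gives $I\in L$, so $\Pi$ preserves traces. If $Q$ has second moment matrix $X$, the denominator $N(0,\Sigma)$ minimizes $\tr(\Sigma^{-1}X)+\log\det\Sigma$ over $\cS$. As $X\to I$, any minimizer tends to $I$, since $D(N(0,X)\|N(0,\Sigma))\le D(N(0,X)\|N(0,I))\to0$. For $X=I$ the minimum at $I$ is nondegenerate. By the implicit function theorem, for $X$ near $I$ there is only one stationary point near $I$. Linearizing the condition that $\Sigma^{-1}(X-\Sigma)\Sigma^{-1}$ be normal to $\cS$ at $\Sigma$ shows that this point is
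\begin{equation}\label{eq:ift}
\Sigma=I+\Pi(X-I)+O(\|X-I\|^2).
\end{equation}

\paragraph{Step 1: $\cS\subseteq L$.}
Fix $m\in\R^n$ and $S'\in\cS$, and let $Q=N(tm,I)$ with $t\to0$. By \eqref{eq:ift}, $\Sigma=I+t^2\Pi(mm^T)+O(t^4)$. The e-variable is
\[
(\det\Sigma)^{1/2}\exp\Big(t\,m^Ty-\tfrac12t^2|m|^2+\tfrac12y^T(\Sigma^{-1}-I)y\Big).
\]
Its expectation under $N(0,S')$ is a Gaussian integral, smooth in $(t,\Sigma)$ near $(0,I)$. Using $\tr\Pi(mm^T)=|m|^2$, we find that it equals
\[
1+\tfrac12t^2\,m^T(S'-\Pi S')m+o(t^2).
\]
As $m$ is arbitrary, $S'-\Pi S'$ is negative semidefinite. Its trace is zero, so $S'\in L$. Near $I$ the set $\cS$ is a manifold of dimension $\dim L$, so it contains a neighborhood of $I$ in $L$.

\paragraph{Step 2: a quartic inequality.}
Let $m$ be small, $B=\Pi(mm^T)$, and $Q=N(m,I-B)$, which is an alternative by Step 1. Here $\Pi(X-I)=0$, so $I$ is a stationary point, and hence the denominator is $P=N(0,I)$. For small $A\in L$, put $C=I-(I+A)^{-1}$ and $S=I-B$, so that $I-CS=(I+A)^{-1}(I+AB)$. Then
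\begin{align*}
\E_{N(0,I+A)}[q/p]&=\det(I+A)^{-1/2}\,\E_Q\big[e^{Y^TCY/2}\big]\\
&=\det(I+A)^{-1/2}\det(I-CS)^{-1/2}\exp\big(\tfrac12m^T(I-CS)^{-1}Cm\big)\\
&=\det(I+AB)^{-1/2}\exp\big(\tfrac12m^T(I+AB)^{-1}Am\big).
\end{align*}
The logarithm has no linear term in $A$, because $m^TAm=\tr(AB)$. Its quadratic term must be nonpositive, which gives
\begin{equation}\label{eq:quartic}
2\,m^TABAm\ \ge\ \tr(ABAB).
\end{equation}
By homogeneity, this holds for all $m\in\R^n$ and $A\in L$.

\paragraph{Step 3: closure under squaring.}
We cannot invoke the theory of positive projections \citep{ES79}, since we do not yet know that $B\succeq0$. We argue directly. Let $A\in L$ be positive semidefinite, and let $Am=0$. For $\varepsilon>0$, inequality \eqref{eq:quartic} applied to $A+\varepsilon I$ reads
\[
2\varepsilon^2m^TBm\ \ge\ \tr(ABAB)+2\varepsilon\tr(BAB)+\varepsilon^2\tr(B^2).
\]
All three terms on the right are nonnegative. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\tr(BAB)=0$, that is, $A\,\Pi(mm^T)=0$.

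Let $K$ be the projection onto $\ker A$. Summing over an orthonormal basis of $\ker A$ gives $A\,\Pi(K)=0$, so $K\,\Pi(K)=\Pi(K)$. Therefore
\[
\|\Pi(K)\|^2=\tr(K\,\Pi(K))=\tr\Pi(K)=\tr K=\|K\|^2,
\]
and so $K\in L$.

Now let $A\in L$ be arbitrary, with distinct eigenvalues $\lambda_1<\dots<\lambda_k$, where $k\ge2$. Applying the above to $A-\lambda_1I$ shows that the spectral projection $K_1$ for $\lambda_1$ lies in $L$. The matrix $A+(\lambda_2-\lambda_1)K_1\in L$ has $k-1$ distinct eigenvalues. By induction on $k$, all spectral projections of $A$ lie in $L$. Hence $A^2\in L$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For a Jordan model, all four statements are unaffected if $V$ is replaced by $TV$ with $T\in\cS$. For statement 3 this was noted below \eqref{eq:star}; for the others, transform the data by $T$. The implication $(1)\Rightarrow(2)$ is trivial.

\paragraph{$(2)\Rightarrow(3)$}
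If $\cS$ is not assumed to be a Jordan model, Proposition~\ref{prop:cov} shows that it is a submanifold of full dimension in one. It is then open and closed in a convex set, so the two are equal.

We may take the null distribution in statement 2 to be $N(0,I)$. Let $u\perp V$ be small and $Q=N(u,I-[u])$. By \eqref{eq:stat}, $0$ is a stationary point of $\Phi_Q$, and $\Phi_Q(0)=0$. By \eqref{eq:phi}, every minimizer of $\Phi_Q$ tends to $0$ as $u\to0$. For $u=0$ the Hessian of $\Phi_Q$ at $0$ is twice the identity. So for small $u$, the function $\Phi_Q$ is strictly convex on a fixed neighborhood of $0$, and $0$ is its only minimizer. The denominator of the simple e-variable is thus $N(0,I)$, and Proposition~\ref{prop:local} gives \eqref{eq:star}. Both sides of \eqref{eq:star} are homogeneous of degree four in $(u,v)$, so it holds for all $u\perp V$.

\paragraph{$(3)\Rightarrow(4)$}
Take any stationary point of $\Phi_Q$ and pass to the normal form \eqref{eq:normal}. For nonzero $(v,A)\in V\times L$, let $p_t$ be the density of $N(tv,I+tA)$, and let $\ell_t=\log(p_t/p_*)$. Since $\E_{P_t}[q/p_*]=\E_Q[e^{\ell_t}]$, Proposition~\ref{prop:local} gives
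\[
0\ \ge\ \frac{d^2}{dt^2}\E_Q[e^{\ell_t}]\Big|_{t=0}=\E_Q[\ddot\ell_0]+\E_Q[\dot\ell_0^{\,2}].
\]
The score $\dot\ell_0(y)=v^Ty+\frac12(y^TAy-\tr A)$ is a nonzero polynomial, so $\E_Q[\ddot\ell_0]<0$. Thus $D(Q\|\cdot)$ has positive definite Hessian at its stationary point $P_*$. Up to a constant, $\Phi_Q$ is the restriction of $2D(Q\|\cdot)$ to the graph $\Sigma=S+[m-v]$. Hence every stationary point of $\Phi_Q$ is a nondegenerate local minimum.

Uniqueness now follows by a standard argument, used for likelihoods by \citet{MSS81}. Since the sublevel sets are compact, each trajectory of $-\nabla\Phi_Q$ converges to a stationary point. The basins of attraction are open and disjoint, and they cover the connected space $V$. So there is exactly one.

\paragraph{$(4)\Rightarrow(1)$}
Put $Q$ and its candidate denominator in the normal form \eqref{eq:normal}, and fix a null distribution $N(v,I+A)$. We must show that \eqref{eq:key} is nonpositive. The idea is to apply statement 4 to a second alternative that is concentrated near the artificial observation $\tilde u$.

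Write $J=J_u$ and $T=B^{1/2}+I-J\in\cS$. Then $\tilde u=T^{-1}u$ is orthogonal to $TV$. By (J2), $[\tilde u]=J$, and so $|\tilde u|^2=\tr J$. The model $(TV,\cS)$ satisfies statement 4. In that model consider, for $\varepsilon>0$, the alternative
\[
Q_\varepsilon=N(\tilde u,S_\varepsilon),\qquad S_\varepsilon=\varepsilon J+\varepsilon^{-1}(I-J).
\]
We have $(S_\varepsilon+[\tilde u])^{-1}\tilde u=\tilde u/(1+\varepsilon)\perp TV$. So $0$ is a stationary point of $\Phi_{Q_\varepsilon}$. Being the only one, it is the global minimizer. Hence $N(0,S_\varepsilon+J)$ is the null distribution closest to $Q_\varepsilon$.

The matrix $G$ in \eqref{eq:key} lies in $\cS$ and satisfies $G=JGJ+I-J$. So $N\big(Tv,\ JGJ+\varepsilon^{-1}(I-J)\big)$ is another null distribution of this model. Compare the two using \eqref{eq:kl} and $JTv=B^{1/2}v$. The covariance terms on the range of $I-J$ cancel, and we obtain
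\begin{multline*}
|\tilde u|^2\big(1+\log(1+\varepsilon)\big)\ \le\ \log\det G+(\tilde u-B^{1/2}v)^TG^{-1}(\tilde u-B^{1/2}v)\\
+\varepsilon\tr(JG^{-1})+\varepsilon|(I-J)v|^2.
\end{multline*}
Letting $\varepsilon\downarrow0$ shows that \eqref{eq:key} is nonpositive. So $q/p_*$ is an e-variable. It is optimal by Section~\ref{sec:evars}, and its growth rate follows from \eqref{eq:kl}. \qed

\subsection{Proof of Theorem~\ref{thm:nested}}\label{sec:proofnested}

\paragraph{Sufficiency.}
If $V$ splits over the blocks, both sides of \eqref{eq:star} are sums over blocks. So consider one block, with $V=\sum_jV_j\otimes e_j$ nested. Adding multiples of later basis vectors to $e_j$ does not change $V$. We may therefore take the basis to be orthonormal, and then to be the standard one.

Write $u\perp V$ and $v\in V$ as $r\times p$ matrices $U$ and $W$. Column $i$ of $U$ is orthogonal to $V_i$, and hence to column $j$ of $W$ whenever $j\le i$. So $N=U^TW$ is strictly upper triangular, and $\tr(N^2)=0$. Let $R=U^TU$, with negative powers taken on its range. After multiplication by $r$, inequality \eqref{eq:star} for $I_r\otimes A$ becomes
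\begin{equation}\label{eq:matrixform}
2\,\|(UA+W)R^{1/2}\|^2\ \ge\ \|\tilde A\|^2,\qquad\tilde A:=R^{1/2}AR^{1/2}.
\end{equation}
Left multiplication by the partial isometry $R^{-1/2}U^T$ does not increase norms. Therefore
\[
\|(UA+W)R^{1/2}\|\ge\|\tilde A+\tilde N\|,\qquad \tilde N:=R^{-1/2}NR^{1/2}.
\]
The range of $N$ lies in that of $R$, so $\tr(\tilde N^2)=\tr(N^2)=0$. This says that the symmetric part $\tilde N_s$ and the antisymmetric part of $\tilde N$ have equal norms. Hence
\[
\|\tilde A+\tilde N\|^2=\|\tilde A+\tilde N_s\|^2+\|\tilde N_s\|^2\ \ge\ \tfrac12\|\tilde A\|^2,
\]
which proves \eqref{eq:matrixform}.

\paragraph{Necessity.}
We assume only that \eqref{eq:dagger} holds for all $u\perp V$. We use the classical description of two orthogonal projections \citep[see][]{Halmos69}: the space is an orthogonal sum of lines and planes that are invariant under both, and on each plane the two projections have rank one and do not commute.

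Apply this to $P_V$ and a projection $K\in L$. Each plane has an orthonormal basis $x,y$ with $Kx=x$ and $Ky=0$, and an angle $\alpha\in(0,\pi/2)$, such that
\[
v=x\cos\alpha+y\sin\alpha\in V,\qquad u=-x\sin\alpha+y\cos\alpha\perp V.
\]
The matrix $A=-(\cot\alpha)K+(\tan\alpha)(I-K)\in L$ maps $u$ to $v$. By \eqref{eq:dagger}, $J_uv=J_uAJ_uu=0$. Since $x=v\cos\alpha-u\sin\alpha$, this gives
\begin{equation}\label{eq:plane}
J_ux=-u\sin\alpha.
\end{equation}

\emph{Step 1: $V$ splits over the blocks.} Let $K$ be the projection onto a block. It commutes with every element of $L$, so \eqref{eq:plane} would give $Ku=u$, which is false. Hence there are no planes, and $K$ commutes with $P_V$. From now on we consider one block $\R^r\otimes\R^p$. There $J_u=I_r\otimes J$, where $J$ projects onto the row space of the matrix $u$.

\emph{Step 2: $V$ splits over an orthonormal basis of $\R^p$.} Define $C\in\mathrm{Sym}_p$ by $\tr(CA)=\tr(P_V(I_r\otimes A))$ for all $A\in\mathrm{Sym}_p$. Let $e$ be a unit eigenvector of $C$, and let $K=I_r\otimes ee^T$. Suppose that there are planes, indexed by $k$. Then $x_k=\xi_k\otimes e$ with orthonormal $\xi_k$. By \eqref{eq:plane}, $u_k\in\xi_k\otimes\R^p$. Hence $y_k=\xi_k\otimes g_k$ for a unit vector $g_k\perp e$, and
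\begin{align*}
v_k&=\xi_k\otimes a_k,& a_k&=e\cos\alpha_k+g_k\sin\alpha_k,\\
u_k&=\xi_k\otimes b_k,& b_k&=-e\sin\alpha_k+g_k\cos\alpha_k.
\end{align*}
For $g\perp e$ we have $\tr(C(eg^T+ge^T))=0$. Evaluate this trace in an orthonormal basis of $V$ adapted to the lines and planes. The lines lie in the range or the kernel of $K$ and contribute nothing. Plane $k$ contributes $\sin(2\alpha_k)\,g_k^Tg$. So $\sum_k\sin(2\alpha_k)g_k=0$, and there must be two planes, say 1 and 2, with $g_1^Tg_2<0$.

It follows that $a_1^Tb_2<0$ and $a_2^Tb_1<0$, while $a_1^Tb_1=a_2^Tb_2=0$. In particular $b_1$ and $b_2$ are linearly independent. There is a symmetric $A$ with
\[
Ab_1=(a_2^Tb_1)\,a_1,\qquad Ab_2=(a_1^Tb_2)\,a_2,
\]
because these prescriptions satisfy the only compatibility condition, $b_2^TAb_1=b_1^TAb_2$. The vector $u=u_1+u_2$ is orthogonal to $V$, and $(I_r\otimes A)u\in V$. Its row space is spanned by $b_1$ and $b_2$, and $b_2^TAb_1\ne0$. This contradicts \eqref{eq:dagger}. So $K$ commutes with $P_V$. Letting $e$ run through an orthonormal eigenbasis of $C$ gives $V=\sum_jV_j\otimes e_j$ for some subspaces $V_j\subseteq\R^r$.

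\emph{Step 3: the $V_j$ are totally ordered.} Suppose that neither of $V_i,V_j$ contains the other, and decompose $\R^r$ with respect to their two projections. Let $Z$ be one of the planes. If there is none, let $Z$ be spanned by a line in $V_i\cap V_j^\perp$ and a line in $V_j\cap V_i^\perp$. In both cases $Z$ meets each of $V_i,V_j$ in a line, and has a basis $\xi,\xi'$ with $\xi\perp V_i$ and $\xi'\perp V_j$.

Put $u=\xi\otimes e_i+\xi'\otimes e_j$. Then $u\perp V$, and the row space of $u$ is $F=\mathrm{span}(e_i,e_j)$. The symmetric matrices $A$ supported on $F$ form a space of dimension three. The vectors $(I_r\otimes A)u$ lie in $Z\otimes F$, in which $V\cap(Z\otimes F)$ has codimension two. So some nonzero $A$ of this kind has $(I_r\otimes A)u\in V$. This contradicts \eqref{eq:dagger}. \qed

\subsection{Proof of Theorem~\ref{thm:glm}}

\paragraph{Part 1.}
The null is a regular, minimal exponential family with parameter $\eta=(\gamma_0,\gamma,\lambda)$ and statistic $X=\big(\sum Y_i,\sum x_iY_i,\sum w(Y_i)\big)$. The full model adds the statistic $T=\sum z_iY_i$. Let $\Psi(\eta,\delta)$ be its log-partition function, whose domain is open.

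Let $\eta_0$ be the given null parameter, and consider the alternatives $(\eta_0,\delta)$ for small $\delta$ of either sign. By \eqref{eq:jensen}, the parameter $\eta(\delta)$ of the denominator matches the mean of $X$. So it is smooth in $\delta$, with $\eta(0)=\eta_0$. The logarithm of the expectation of the e-variable under a null parameter $\eta'$ is
\[
\Psi\big(\eta'+\eta_0-\eta(\delta),\delta\big)-\Psi(\eta',0)-\Psi(\eta_0,\delta)+\Psi(\eta(\delta),0).
\]
This has a local maximum at $\delta=0$, so its derivative there vanishes. With $c=(c_0,c_1,c_2)=\dot\eta(0)$, it follows that $\E_{\eta'}[T-c^TX]$ does not depend on $\eta'$.

Put $\tilde z_i=z_i-c_0-c_1^Tx_i$. Taking $\gamma=0$ shows that $(\sum_i\tilde z_i)Y_1-n\,c_2^Tw(Y_1)$ has the same mean throughout the response family. By minimality, $\sum_i\tilde z_i=0$ and $c_2=0$. Hence
\[
\sum_i\tilde z_i\,\partial_\theta\psi(\gamma_0+x_i^T\gamma,\lambda)=0
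\]
for all null parameters. Expanding around $\gamma=0$ gives, for all $k\ge0$ and all $\gamma_0,\lambda,\gamma$,
\[
\partial_\theta^{k+1}\psi(\gamma_0,\lambda)\sum_i\tilde z_i(x_i^T\gamma)^k=0.
\]
Since the design is unbalanced, the signed measure that puts mass $\tilde z_i$ at $x_i$ is nonzero. It has finite support, so one of the sums above is nonzero. Thus $\psi$ is a polynomial in $\theta$. By the theorem of \citet{Mar39}, a nondegenerate distribution with a polynomial cumulant generating function is normal. All log-density ratios in the response family are then quadratic, so it is the normal family with known or unknown variance.

\paragraph{Part 2.}
Index the pairs by $i$, and write their linear predictors as $\theta_i\pm\delta$. For normal responses, the pair sums have the same joint law as under the null with predictors $\theta_i$. For Poisson responses this holds with predictors $\theta_i+\log\cosh\delta$. Call this null distribution $P$. For any null $P'$, the ratio $p'/p$ is a function of the pair sums. Hence $\E_{P'}[q/p]=\E_Q[p'/p]=\E_P[p'/p]=1$.

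Conversely, suppose that simple e-variables always exist, and let $g=\psi'''/\psi''$. Matching the mean of $X$ shows that the denominator has predictors $\theta_i+\delta^2\pi_i/2+o(\delta^2)$. Here $(\pi_i)$ is the least squares fit of $(g(\theta_i))$ on $(1,x_i)$ with weights $\psi''(\theta_i)$. The expectation of the e-variable is maximal at its denominator. Its Hessian there shows that each linear function of $X$ has at least as large a variance under the denominator as under the alternative \citep[Proposition~2]{GLHBJ24}. Comparing terms of order $\delta^2$, we get
\begin{equation}\label{eq:pairs}
\sum_i h(x_i)^2\big(\psi'''(\theta_i)\pi_i-\psi''''(\theta_i)\big)\ \ge\ 0\qquad\text{for every affine function } h.
\end{equation}

Suppose that $g$ is not affine. Choose $t_1,t_2,t_3$ at which its graph is not collinear, and $t_0$ with $\psi'''(t_0)\ne0$. Take $k$ pairs at each of the covariate vectors $(t_1,0,0)$, $(t_2,0,0)$, $(t_3,1,0)$, and one pair at each of $(t_0,\rho,\pm1)$, where $\rho\in\R$. Let $\theta_i$ be the first covariate and $h$ the third. By symmetry, the third covariate has coefficient zero in the fit. As $k\to\infty$, the fit converges to the function $a+bx^{(1)}+cx^{(2)}$ that interpolates $g$ at the first three design points, and $c\ne0$. So \eqref{eq:pairs} yields
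\[
\psi'''(t_0)(a+bt_0+c\rho)\ \ge\ \psi''''(t_0)\qquad\text{for all }\rho\in\R,
\]
which is impossible.

Hence $g$ is affine, and $\psi''(\theta)=\exp(\alpha_2\theta^2+\alpha_1\theta+\alpha_0)$. Then $\psi$ is bounded on bounded sets, so by regularity its domain is $\R$. For the design with only an intercept, \eqref{eq:pairs} says that $(\log\psi'')''\le0$. So $\alpha_2\le0$. If $\alpha_2<0$, then $\psi'$ is bounded and the response has bounded support. In that case $\psi$ extends to an entire function with $\operatorname{Re}\psi(\theta)\le C(1+|\theta|)$. It is then affine by the Borel--Carath\'eodory inequality, a contradiction. So $\alpha_2=0$. The family is normal if $\alpha_1=0$, and an affine image of the Poisson family otherwise. \qed

\section{Conclusion and Future Work}\label{sec:conclusion}

Inflating the covariance to absorb an unexplained mean gives an optimal e-variable well beyond the univariate linear model, including for some curved nulls. Under the assumptions of Theorem~\ref{thm:main}, it does so for all alternatives exactly when the covariance model is a Jordan model and the likelihood equations are uniquely solvable.

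Three questions remain. First, Proposition~\ref{prop:cov} needs some assumption on $V$. If an independent block of the data has an unrestricted mean and its own covariance parameters, it cancels from the likelihood ratio, and its covariance model can be arbitrary. We have not classified the covariance models that can occur without a spare replicate. Second, there are also Jordan models of complex, quaternionic and Clifford type \citep{Jensen88}. Theorem~\ref{thm:main} and Corollary~\ref{cor:invariant} cover them, but we have listed all solutions of \eqref{eq:star} only in the real case. Third, apart from the Behrens--Fisher problem, our negative results show that some alternatives near every null distribution lack a simple e-variable. Other alternatives in the same model may have one, and it would be useful to describe them.

\end{document}
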